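# The Privacy Cost of Personal Parameters in Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partial model personalization only the shared parameters are released, and it has been conjectured that this makes differential privacy cheaper. We determine how far this is true for smooth nonconvex losses under record-level privacy. Consider $n$ devices with $N$ records and $d_1$ personal parameters each, and at least logarithmically many shared parameters $d_0$. As long as $N\le\sqrt{d_1}/\varepsilon$, every $(\varepsilon,\delta)$-private algorithm with polynomially many gradient evaluations has worst-case squared gradient norm $\widetilde\Omega(\min\{n,d_0\}/n^2)$. This holds even with a trusted server, and even if the records enter the loss only through the personal parameters. A replicated variant of FedSim attains this floor with a sample size independent of $d_1$. Below the floor, personal parameters that are never released cost $\sqrt{d_1}$ samples per device, as they would if they were published.

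## 1 Introduction

Federated learning (McMahan et al., 2017) trains a model on data spread over $n$ devices. With *partial model personalization*, device $i$ combines a shared vector $u\in\mathbb R^{d_0}$ with a personal vector $v_i\in\mathbb R^{d_1}$. If it holds the records $z_{i,1},\dots,z_{i,N}$, the training objective is

$$F(u,V)=\frac1n\sum_{i=1}^nF_i(u,v_i),\qquad F_i(u,v)=\frac1N\sum_{j=1}^Nf_i(u,v,z_{i,j}),\tag{1}$$

where $V=(v_1,\dots,v_n)$. For smooth nonconvex losses, Pillutla et al. (2022) proved that FedAlt and FedSim, with $m$ devices per round, converge in the measure

$$\mathcal E(u,V)=\|\nabla_uF(u,V)\|^2+\frac mn\cdot\frac1n\sum_{i=1}^n\|\nabla_vF_i(u,v_i)\|^2.\tag{2}$$

Their paper closes with a conjecture. Since the $v_i$ stay on the devices, less noise should suffice for differential privacy, particularly when sensitive features pass only through the personal part of the model.

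They do not fix the unit of privacy. We protect a single record, as in the work they cite (Abadi et al., 2016) and as is common in cross-silo learning (Liu et al., 2022). The natural hope is then a private algorithm whose error (2) decays polynomially in $N$, however large $d_1$ is. We show that this is possible down to a specific error level and impossible below it.

**Contributions.**

- We prove a *lower bound for all private gradient-based algorithms*. The error cannot fall below $\min\{n,d_0\}/n^2$, up to logarithms, until $N$ exceeds $\sqrt{md_1}/\varepsilon$.
- We give a *matching algorithm*. It adds noise only to $u$ and reaches the floor with a sample size independent of $d_1$.
- We introduce a *clock* construction, which forces every approximate stationary point of a smooth function to carry out a prescribed, exponentially sensitive computation.

**Related work.** Chen et al. (2023) sharpened the non-private rates for (1). When a whole device is protected, noise on the shared parameters suffices (Jain et al., 2021; Bietti et al., 2022). For single records, Huang et al. (2023) report bounds for convex losses that do not involve the personal dimension.

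The closest work is on private bilevel optimization. Kornowski (2024) observed that records can leak through the inner variable, and his rate depends on its dimension. Lowy and Liu (2025) removed this dependence for strongly convex inner problems. Their lower bounds, like the stationarity bound of Arora et al. (2023), involve only the released dimension. For (2), the latter gives a bound of order $d_0/(nN\varepsilon)^2$, which vanishes as $N$ grows. We know of no earlier lower bound for private optimization in terms of the dimension of unreleased variables.

Efficiency barriers to privacy are known for other tasks (Bun et al., 2016), including the evaluation of black-box statistics (Linder et al., 2025; Steinke and Steinke, 2025). Here the black box must be a smooth loss, and any approximate stationary point is an acceptable answer. The sources of our tools are credited in §3.2.

## 2 Private Partially Personalized Models

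The records lie in the unit ball of $\mathbb R^{d_1}$; the upper bounds hold for any record domain. A *$Q$-query algorithm* sees all the records. It adaptively chooses at most $Q$ tuples $(i,u,v,z)$ and receives the value and the gradient in $(u,v)$ of $f_i$ at each. It then outputs $(\hat u,\hat V)$. It may be randomized, and its other computation and communication are unrestricted.

Two datasets are *neighbors* if they differ in one record. The algorithm is *$(\varepsilon,\delta)$-private* if

$$\mathbb P_{\mathcal S}(\hat u\in U)\le e^\varepsilon\,\mathbb P_{\mathcal S'}(\hat u\in U)+\delta\tag{3}$$

for all losses satisfying Assumption 1 below, all neighbors $\mathcal S,\mathcal S'$, and all measurable sets $U$.

Only the final shared vector is constrained. A lower bound under (3) therefore also applies to joint differential privacy, to secure aggregation, and to untrusted servers.

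Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and

$$\ell=\log(3NQ),\qquad \nu=\lceil\log_2(4/\delta)\rceil.$$

The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\ell$ and $\nu$. The integer $m\in\{1,\dots,n\}$ only sets the weight in (2).

## 3 Algorithms and Lower Bound Analysis

One record can change $v_i$, and through it every later gradient sent by device $i$. Algorithm 1 limits this effect by keeping $b$ replicas of $v_i$, few of which see any given record. This follows the sample-and-aggregate idea of Nissim et al. (2007).

> **Algorithm 1: Replicated FedSim**
>
> 1. Set $u=0$ and $v_{i,r}=0$ for $i\le n$ and $r\le b$.
> 2. In each round $t=0,\dots,T-1$:
>    - Each replica $(i,r)$ draws a uniform record $z$ of device $i$ and computes $(g^u_{i,r},g^v_{i,r})=\nabla f_i(u,v_{i,r},z)$.
>    - It sets $v_{i,r}\leftarrow v_{i,r}-\gamma g^v_{i,r}$.
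>    - The server sets $u\leftarrow u-\gamma\big(\frac1{nb}\sum_{i,r}g^u_{i,r}+\mathcal N(0,\sigma^2I)\big)$.
> 3. Take the state at the start of a uniformly random round. Return its $u$ and one randomly selected replica per device.

### 3.1 Assumptions

**Assumption 1 (Smoothness).** Each $f_i(\cdot,\cdot,z)$ is $1$-Lipschitz and has a $1$-Lipschitz gradient.

**Assumption 2 (Initial Gap).** $F(0,0)-\inf F\le1$.

These imply the three assumptions of Pillutla et al. (2022), with smoothness, coupling, variance and gradient diversity all at most one. They also imply $\mathcal E\le1$.

### 3.2 Challenges of the Lower Bound and the Clock

**A short output.** Fingerprinting arguments (Bun et al., 2014; Dwork et al., 2015) show that a private estimate $w$ of a $D$-dimensional mean needs $N\gtrsim\sqrt D/\varepsilon$. Our $u$ is far too short to contain $w$. We therefore make stationarity force $u$ to contain a short *hash* of $w$.

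As in steganography (Hopper et al., 2002), a hash that looks random to the algorithm can reveal any chosen predicate of $w$ to an observer who knows the hash function. Privacy of the hash then implies privacy of $w$.

**A continuous hash.** The loss must be continuous, and a continuous hash blends different values near the boundaries of its cells. If many values are blended, none can be read off.

We construct a rounding that blends at most two strings, except at failure points that are hard to find. It rests on the oracle hardness of planar fixed points (Hirsch et al., 1989), with a hidden random walk in the style of Aldous (1983). Gao et al. (2024) composed planar Sperner instances one dimension at a time, at a resolution exponentially small in the dimension. We compose along a binary tree, which needs only quasi-polynomial resolution.

**The clock.** The resulting hash has Lipschitz constant $2^J$ with $J=O(\ell^2)$, while the loss must be $1$-smooth. We split it into about $J$ Lipschitz steps $x_k=g_k(x_{k-1})$, using random Fourier features (Rahimi and Recht, 2007).

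Penalizing the residuals of these steps is not enough, because a tiny force at the end of an expanding chain can balance a large force at its start. Instead, one personal coordinate acts as a periodic clock. It switches the steps on one at a time and then switches them all off together. It can stop only while switching them off, and only if every residual is small. Gated chains appear in Carmon et al. (2020), where they delay progress; here they certify a computation.

### 3.3 Comparing the Lower and Upper Bounds

Our main result is proved in Appendix A.3.

**Theorem 1 (Lower Bound).** *Let $\delta\le1/(100N)$, $d_0\ge C\ell$ and $d_1\ge C\ell^4$. For every $(\varepsilon,\delta)$-private $Q$-query algorithm, there are losses and a dataset satisfying Assumptions 1 and 2 such that*

$$\mathbf E\,\mathcal E(\hat u,\hat V)\ \ge\ \frac c{\ell^{17}}\cdot\frac{\min\{n,d_0\}}{n^2}\cdot\min\Big\{1,\frac{m\,d_1}{N^2\varepsilon^2}\Big\}.$$

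*In these instances, $\nabla_uf_i(u,v,z)$ does not depend on $z$.*

The next two results are proved in Appendix A.4. The second is the standard analysis of noisy gradient descent, included for comparison.

**Theorem 2 (Convergence of Replicated FedSim).** *For suitable parameters and selection probabilities, Algorithm 1 is $(\varepsilon,\delta)$-private, makes at most $2nN^2$ queries, and satisfies, under Assumptions 1 and 2 and for every $d_1$,*

$$\mathbf E\,\mathcal E(\hat u,\hat V)\le\frac{\min\{n,d_0+1\}}{n^2}+\frac C{\sqrt N}+C\Big(\frac{\nu^{3/2}\sqrt{d_0}}{nN\varepsilon}\Big)^{1/3}.$$

**Proposition 3 (Noise on All Parameters).** *Under Assumptions 1 and 2, full-gradient FedSim with Gaussian noise on both $u$ and $V$ is $(\varepsilon,\delta)$-private and achieves*

$$\mathbf E\,\mathcal E(\hat u,\hat V)\le C\sqrt\nu\,\Big(\frac{\sqrt{d_0}}{nN\varepsilon}+\frac{\sqrt{d_1}}{N\varepsilon}\Big).$$

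Theorems 1 and 2 together give the following.

**Corollary 4 (The Error Floor).** *In the setting of Theorem 1, let $d_0\ge n$, $Q\ge2nN^2$, and*

$$n^2\nu^{3/2}\sqrt{d_0}\ \le\ N\varepsilon\ \le\ \sqrt{md_1}.$$

*Then the best worst-case error of a private $Q$-query algorithm lies between $c/(\ell^{17}n)$ and $C/n$.*

**Two regimes.** For a target error above the floor $\min\{n,d_0\}/n^2$, the required sample size does not depend on $d_1$. For a target below it by a polylogarithmic factor, Theorem 1 requires $N\gtrsim\sqrt{d_1}/\varepsilon$. Proposition 3 achieves this dependence on $d_1$ with an algorithm that could also publish $V$.

Personalizing parameters can even cost more than sharing them. Take $m=n\le d_0\le d_1$ and $N\varepsilon=\sqrt{nd_1}$. If all $d_0+d_1$ parameters are shared, Proposition 3 gives error $\widetilde O(n^{-3/2})$ for the resulting objective. If $d_1$ of them are personal, the worst-case error is $\widetilde\Omega(n^{-1})$.

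**Extensions and discussion.** Two features of Theorem 1 are necessary, as shown at the end of Appendix A.4. Without a limit on queries, the floor disappears. Some logarithmic loss is also unavoidable, already for constant $n$.

## 4 Discussion

Keeping parameters on the device does not by itself remove their privacy cost. In our instances the records touch only the personal parameters, which is the case the conjecture regards as most favorable. A guarantee that is independent of $d_1$ and passes the floor must use more structure than smoothness, such as strong convexity in the personal block.

The instances are worst-case constructions, and we make no claim that standard architectures behave this way. We have not optimized the power of $\ell$ or the lower-order terms in Theorem 2. For $m=n\le d_0\le d_1$, our bounds place the end of the floor between $N\varepsilon\approx\sqrt{nd_1}$ and $N\varepsilon\approx n\sqrt{d_1}$. Its exact dependence on $n$ remains open.

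# Appendix

## A Full Proofs

The appendix is organized as follows.

- §A.1: a smooth function whose stationary points evaluate a sensitive map.
- §A.2: continuous rounding.
- §A.3: proof of Theorem 1.
- §A.4: proofs of the upper bounds.
- §A.5: standard technical lemmas.

We write $\mathbb B$ for the closed Euclidean unit ball and $[t]_0^1=\min\{1,\max\{0,t\}\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

### A.1 Enforcing a Sensitive Map

**Proposition 5.** *Let $D,J\ge1$ be integers. There are an absolute constant $A$, a dimension $d\le CDJ^2$, and a map $y:\mathbb R^d\to\mathbb R^D$ with the following property. For every $2^J$-Lipschitz map $H:\mathbb R^D\to\mathbb B\subset\mathbb R^{d_H}$, there is a function $\Phi(u,v)$ on $\mathbb R^{d_H}\times\mathbb R^d$ satisfying (a)–(c) for all $\|\theta\|\le1$. Here $x_0$ denotes the first $D$ coordinates of $v$, and $\Phi_\theta=\Phi-A\langle x_0,\theta\rangle$.*

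*(a) $\Phi$ is $CJ$-Lipschitz and $CJ$-smooth, and $\Phi_\theta(0,0)-\inf\Phi_\theta\le C$.*

*(b) If $\|\nabla\Phi_\theta(u,v)\|\le c/J^2$, then $\|y(v)-\theta\|\le0.01$ and $\|u-H(y(v))\|\le0.01$.*

*(c) The value and gradient of $\Phi$ at $(u,v)$ depend on $H$ only through its restriction to the ball of radius $2^{-J}$ around $y(v)$.*

*Proof.* Take the code $\Gamma$, the tube $\mathcal T$, the decoder $\Pi$ and the constant $\eta_0=10^{-4}$ from Claim 7 below, with $R=2^{J+1}$. Put $\eta=\eta_0/4$ and

$$\zeta(x)=\big[2-\operatorname{dist}(x,\Gamma(R\mathbb B))/\eta\big]_0^1.$$

Define $g_1=\Gamma$ and

$$g_k(x)=\zeta(x)\,\Gamma(2\Pi(x))\quad(2\le k\le J+1),\qquad g_{J+2}(x)=\zeta(x)\,H(2^{-J}\Pi(x)),$$

where the displayed maps are zero outside $\mathcal T$. All these maps take values in $\mathbb B$. They are locally, and hence globally, Lipschitz with constant $\Lambda=64+1/\eta$.

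Apply Claim 6 below with $K=J+2$. Set $u=x_{J+2}$ and $v=(x_0,\dots,x_{J+1},s)$. This gives (a) and the bound on $d$. Let $y(v)=2^{-J}\Pi(x_{J+1})$ if $x_{J+1}\in\mathcal T$, and $y(v)=0$ otherwise.

For (b), Claim 6 gives $\|x_0-\theta\|\le\eta$ and $\|x_k-g_k(x_{k-1})\|\le\eta$ for all $k$. If $\|y'\|\le R$ and $\|x-\Gamma(y')\|\le\eta$, then $\zeta(x)=1$ and $\|\Pi(x)-y'\|\le16\eta$. Apply this first with $y'=x_0$ and then with $y'=2\Pi(x_{k-1})$. By induction, for $k\le J+1$,

$$\zeta(x_k)=1,\qquad\|2^{1-k}\Pi(x_k)-x_0\|\le16\eta\sum_{j<k}2^{-j}\le32\eta.$$

The same bound gives $\|2\Pi(x_k)\|\le R$ for $k\le J$, as the next step requires. Hence $\|y(v)-\theta\|\le33\eta$ and $\|u-H(y(v))\|\le\eta$.

For (c), only the restriction of $g_{J+2}$ to the $\eta$-ball around $x_{J+1}$ matters. If $x_{J+1}\notin\mathcal T$, this restriction is zero. Otherwise, $\Pi$ differs from $\Pi(x_{J+1})$ by at most $16\eta\le1$ on the part of this ball where $\zeta>0$. ∎

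**Claim 6 (The Clock).** *Let $g_1,\dots,g_K$ be a chain of $\Lambda$-Lipschitz maps between Euclidean spaces, each with values in $\mathbb B$, and let $\eta\in(0,1]$. There are constants $A,c',C'>0$ depending only on $(\Lambda,\eta)$, and a function $\Phi(x_0,\dots,x_K,s)$, such that the following hold for $\Phi_\theta=\Phi-A\langle x_0,\theta\rangle$ and all $\|\theta\|\le1$.*

*(a) $\Phi$ is $C'K$-Lipschitz and $C'K$-smooth, and $\Phi_\theta(0)-\inf\Phi_\theta\le C'$.*

*(b) If $\|\nabla\Phi_\theta\|\le c'/K^2$, then $\|x_0-\theta\|\le\eta$ and $\|x_k-g_k(x_{k-1})\|\le\eta$ for all $k$.*

*(c) The value and gradient of $\Phi$ depend on $g_K$ only through its restriction to the $\eta$-ball around $x_{K-1}$.*

*Proof.* Put $\Lambda'=\Lambda+1$, $\beta=\eta/(2K+2)$ and $r=\beta/(200\Lambda')$.

**Links.** The function $\varphi_k(x,x')=\min\{\|x'-g_k(x)\|,5\}$ is $\Lambda'$-Lipschitz. Let $p_k$ be its regularization at radius $r$ from Lemma 12. Then $0\le p_k\le5$ and $|p_k-\varphi_k|\le\beta/200$. Moreover, $p_k$ is $\Lambda'$-Lipschitz and $O(K)$-smooth.

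Let $\operatorname{hub}(t)$ equal $t^2/2$ for $t\le1$ and $t-1/2$ for $t>1$. Put $\operatorname{pen}(x)=\operatorname{hub}(\operatorname{dist}(x,\mathbb B))$. This is the Moreau envelope of the distance to $\mathbb B$, so it is convex, $1$-Lipschitz and $1$-smooth. We show that, for $a\in[0,1]$,

$$\|x'-g_k(x)\|\ge\beta/8\quad\Longrightarrow\quad\|a\nabla_{x'}p_k(x,x')+\nabla\operatorname{pen}(x')\|\ge3a/8.\tag{4}$$

Write $x'-g_k(x)=\Delta e$ with $\|e\|=1$ and $\Delta\ge\beta/8$. If $(\tilde x,\tilde x')$ is within $r$ of $(x,x')$, then $\tilde x'-g_k(\tilde x)$ is within $\Delta/25$ of $\Delta e$. Adding $te$ with $t\ge0$ therefore increases its norm by at least $t/2$.

By the monotonicity in Lemma 12, $\langle\nabla_{x'}p_k,e\rangle\ge0$. If $\Delta\le4$, the truncation at $5$ is inactive, and this inner product is at least $1/2$. Since $\operatorname{pen}(g_k(x))=0$, convexity gives

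$$\Delta\langle\nabla\operatorname{pen}(x'),e\rangle\ge\operatorname{pen}(x')\ge\max\{0,\Delta-5/2\}.$$

Thus $\langle\nabla\operatorname{pen}(x'),e\rangle$ is nonnegative, and it is at least $3/8$ if $\Delta>4$. This proves (4).

**Construction.** Let $\psi(t)=\sin^2(\frac\pi2[t]_0^1)$, so that $0\le\psi'\le\pi\sqrt\psi$. For $s\in[0,K+1]$ define

$$a_k(s)=\psi(s-k+1)-\psi(s-K),\qquad U(s)=\beta\big((K+1)\psi(s-K)-s\big).$$

Values and derivatives agree at the two endpoints, so we extend these functions with period $K+1$. Let $\Psi(x)=4\operatorname{hub}(\|x\|/2)$, whose gradient is the projection of $x$ onto $2\mathbb B$. With $A=2(\Lambda'+1)/\eta$, set

$$\Phi=U(s)+A\Psi(x_0)+\sum_{k=1}^K\big(a_k(s)\,p_k(x_{k-1},x_k)+\operatorname{pen}(x_k)\big).$$

**Parts (a) and (c).** Each summand is $O(1)$-Lipschitz. The functions $a_k$ and $U$ are bounded, $O(1)$-Lipschitz and $O(1)$-smooth. Each $x_k$ occurs in at most two links, so the smoothness in the $x$ variables is $O(K)$. The terms that involve derivatives in $s$ contribute $O(1)$ each, and hence $O(K)$ in total.

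We also have $\Phi_\theta(0)=0$, $U\ge-1/2$ and $\Psi(x_0)-\langle x_0,\theta\rangle\ge-1/2$. This proves (a). Part (c) follows from Lemma 12 and $2r\le\eta$.

**Part (b).** Suppose $\|\nabla\Phi_\theta\|\le\beta^2/3000$. The gradient in $x_0$ gives $\|\nabla\Psi(x_0)-\theta\|\le(1+\Lambda')/A=\eta/2$. So $\nabla\Psi(x_0)$ lies in the interior of $2\mathbb B$ and equals $x_0$. Hence $\|x_0-\theta\|\le\eta$.

By periodicity, take $s\in[0,K+1]$. Suppose that $s\in[k-1,k]$ for some $k\le K$. There $\partial_s\Phi=-\beta+a_k'p_k$, so $\pi\sqrt{a_k}\,p_k\ge\beta/2$. Using $a_k\le1$ and $p_k\le5$, we obtain

$$p_k\ge\frac\beta{2\pi},\qquad a_k\ge\frac{\beta^2}{100\pi^2}.$$

The first inequality gives $\|x_k-g_k(x_{k-1})\|\ge\beta/8$. Link $k+1$ is switched off or absent, so (4) yields $\|\nabla_{x_k}\Phi_\theta\|\ge3a_k/8>\beta^2/3000$. This is a contradiction.

Therefore $s\in[K,K+1]$, where

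$$\partial_s\Phi=-\beta+\psi'(s-K)\Big(\frac\eta2-\sum_kp_k\Big).$$

Since $|\partial_s\Phi|<\beta$, we must have $\sum_kp_k<\eta/2$. Thus $\varphi_k\le\eta$ for every $k$. ∎

**Claim 7 (A Bounded Code).** *Let $\eta_0=10^{-4}$ and $R\ge2$. There is a $2$-Lipschitz map $\Gamma:\mathbb R^D\to\mathbb B\subset\mathbb R^{2D'}$, with $D'\le CD\log R$, that has the following property. On the tube $\mathcal T=\{x:\operatorname{dist}(x,\Gamma(R\mathbb B))\le\eta_0\}$ there is a map $\Pi:\mathcal T\to R\mathbb B$ with $\Pi(\Gamma(y))=y$ for $y\in R\mathbb B$, and*

$$\|\Pi(x)-\Pi(x')\|\le16\|x-x'\|\quad\text{for }x,x'\in\mathcal T\text{ with }\|x-x'\|\le\eta_0.$$

*Proof.* Identify $\mathbb R^{2D'}$ with $\mathbb C^{D'}$. Draw independent standard Gaussian vectors $\omega_j\in\mathbb R^D$ and put

$$\Gamma(y)=D'^{-1/2}\big(e^{\mathrm i\langle\omega_j,y\rangle}\big)_{j\le D'},\qquad\Delta(y)=\|\Gamma(y)-\Gamma(0)\|.$$

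For $D'=\lceil CD\log R\rceil$, the following hold together with positive probability:

1. $\frac12I\preceq\frac1{D'}\sum_j\omega_j\omega_j^\top\preceq4I$.
2. $\frac1{D'}\sum_{j\in S}\omega_j\omega_j^\top\preceq\frac1{12}I$ for every set $S$ with $|S|\le10^{-4}D'$.
3. $\Delta\ge3/4$ on a fixed $1/8$-net of the shell $\{1\le\|y\|\le2R\}$.

For 1 and 2, use Lemma 13 with $t=\sqrt{D'}/10\ge\sqrt D$ and a union bound over at most $e^{D'/400}$ sets. For 3, $\Delta(y)^2$ is an average of independent variables in $[0,4]$ with mean $2-2e^{-\|y\|^2/2}>0.78$. By Hoeffding's inequality it falls below $9/16$ with probability at most $e^{-D'/200}$. The net needs at most $(1+32R)^D$ points.

Fix such vectors. By 1, $\Gamma$ is $2$-Lipschitz, so $\Delta\ge1/2$ on the whole shell. Since $\|\Gamma(y)-\Gamma(y')\|=\Delta(y-y')$, the function $\Delta$ is subadditive. Applying the shell bound to $\lceil1/\|y\|\rceil y$ when $0<\|y\|<1$ gives

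$$\Delta(y)\ge\tfrac14\min\{1,\|y\|\}\qquad(\|y\|\le2R).\tag{5}$$

Let $\tilde x$ be the projection of $x$ onto the convex set $\{x:|x_j|\le D'^{-1/2}\text{ for all }j\}$, which contains the image of $\Gamma$. Define $\Pi(x)$ as a minimizer over $R\mathbb B$ of $q_x(y)=\frac12\|\tilde x-\Gamma(y)\|^2$. By (5), $\Pi(\Gamma(y))=y$.

Let $y=\Pi(x)$ and $y'=\Pi(x')$ for $x,x'$ as in the statement. Then $\Delta(y-y')\le3\eta_0$, so $\|y-y'\|\le12\eta_0$. Hence $\|\tilde x-\Gamma(y'')\|\le25\eta_0$ for every $y''$ on the segment from $y$ to $y'$. At such a point,

$$\nabla^2q_x(y'')=\frac1{D'}\sum_jb_j\omega_j\omega_j^\top,\qquad b_j=\operatorname{Re}\big(\sqrt{D'}\,\tilde x_je^{-\mathrm i\langle\omega_j,y''\rangle}\big)\in[-1,1].$$

Each index with $b_j<1/2$ contributes more than $1/(4D')$ to $\|\tilde x-\Gamma(y'')\|^2$. So there are at most $2500\eta_0^2D'\le10^{-4}D'$ such indices. By 1 and 2, the Hessian is at least $(\frac14-\frac32\cdot\frac1{12})I=I/8$ along the segment. The optimality conditions for $y$ and $y'$ now give

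$$\tfrac18\|y'-y\|^2\le\langle\nabla q_x(y')-\nabla q_x(y),y'-y\rangle\le\langle\nabla q_x(y')-\nabla q_{x'}(y'),y'-y\rangle\le2\|x-x'\|\,\|y'-y\|.\qquad∎$$

### A.2 Continuous Rounding

The *parity* of a sign string is its number of $+1$ entries modulo two.

**Proposition 8.** *Let $D\ge2$ be a power of two, and let $\operatorname{lab}$ be any realization of the labeling in Claim 9 below, with parameter $q\ge2$. There are an integer $J\le C\log D\log q$, depending only on $(D,q)$, and $2^{J-2}$-Lipschitz weights $\rho_w:\mathbb R^D\to[0,1]$ for $w\in\{\pm1\}^D$, such that for every $y$:*

*(a) At most one string of each parity has $\rho_w(y)>0$.*

*(b) If $\rho_w(y)>0$, then $w_jy_j\ge|y_j|-1/(50\sqrt D)$ for all $j$.*

*(c) Reading at most $9D$ labels determines all the weights on the ball of radius $2^{-J}$ around $y$. If none of these labels is $\bot$, then $\max_w\rho_w(y)=1$.*

*Proof.* Place the coordinates at the leaves of a complete binary tree. Each node assigns weights to the sign strings on its coordinates. At leaf $j$, let $\rho_{\pm1}(y)=[1\pm100\sqrt D\,y_j]_0^1$.

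At an internal node, let $X_1$ and $X_2$ be $B$ times the largest weight of an odd string at the left and right child, respectively. For $a\in\{0,1\}^2$ define

$$\kappa_a(X)=\max_{P:\,\operatorname{lab}(P)=a}\big[2-2\|X-P\|_\infty\big]_0^1.$$

If the child strings $w'$ and $w''$ have parities $a_1$ and $a_2$, set

$$\rho_{w'w''}=\min\{2B\rho_{w'},\ 2B\rho_{w''},\ \kappa_{(a_1,a_2)}(X)\}.$$

Each level multiplies the Lipschitz constant by at most $2B$. All weights are therefore $\Lambda$-Lipschitz with $\Lambda=100\sqrt D\,(2B)^{\log_2D}$. Take $J=\lceil\log_2(2B\Lambda)\rceil$.

For (a), argue by induction up the tree. A string of positive weight is determined by its pair of child parities. Two such strings of equal parity would therefore have complementary pairs. Since $\kappa_a(X)>0$ requires a point labeled $a$ at distance less than $1$ from $X$, this contradicts Claim 9(b).

Part (b) holds because a positive weight at the root requires positive weights at all leaves.

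For (c), $X$ moves by at most $1/2$ in the supremum norm as its argument ranges over the ball. Only lattice points at distance less than $3/2$ from $X(y)$ matter, and there are at most nine per node. We read their labels from the leaves upward.

Suppose that none of them is $\bot$. The maximal weight at each leaf is $1$, and we show that this passes from children to parent. Let $P$ be a lattice point nearest to $X(y)$, and let $a$ be its label, so that $\kappa_a(X)=1$. By Claim 9(a):

- If $a_1=1$, then $X_1\ge1/2$, so some odd $w'$ has $2B\rho_{w'}\ge1$.
- If $a_1=0$, then $X_1<B$, so the left child's string of weight $1$ is even.

The same holds for the right child. Hence some $w'w''$ has weight $1$. ∎

**Claim 9 (A Hidden Defect).** *For every integer $q\ge2$, there are an integer $2\le B\le Cq^3$ and a random labeling $\operatorname{lab}:\mathbb Z_{\ge0}^2\to\{0,1\}^2\cup\{\bot\}$ such that:*

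*(a) If $\operatorname{lab}(P)=a\ne\bot$, then $a_j=1$ implies $P_j\ge1$, and $a_j=0$ implies $P_j\le B-1$.*

*(b) Points with $\|P-P'\|_\infty\le1$ never carry complementary labels, that is, labels differing in both bits.*

*(c) A randomized procedure that adaptively reads $q$ labels sees $\bot$ with probability at most $0.01$.*

*Proof.* Let $L_0=(4900q)^2$, $L=(q+1)L_0$ and $B=L+1$. Let $W_0=0,W_1,\dots,W_L$ be a walk with independent steps uniform on $\{(1,0),(0,1)\}$. For a point $P$ with $t=P_1+P_2\le L$, define its offset $o$ by $P=W_t+o\cdot(1,-1)$. Label $P$ by the first rule that applies:

1. If $\|P-W_L\|_\infty\le3$, the label is $\bot$.
2. If $t\le L$ and $o=0$, $1$ or $-1$, the label is $(0,0)$, $(1,0)$ or $(0,1)$, respectively.
3. Otherwise the label is $(\mathbf 1[P_1\ge1],\mathbf 1[P_2\ge1])$.

Part (a) is immediate from these rules.

For (b), take adjacent points $P,P'$ that are not labeled $\bot$. If both have coordinate sum at most $L$, their offsets differ by at most one. In that region, the labels $(0,0)$, $(1,1)$, $(1,0)$ and $(0,1)$ force $o=0$, $|o|\ge2$, $o\ge1$ and $o\le-1$, respectively. So the two labels are not complementary.

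Suppose instead that $P'$ has coordinate sum above $L$. Rule 2 cannot apply to $P$, since it would give $\|P'-W_L\|_\infty\le3$. Both points thus follow rule 3, under which adjacent complementary labels occur only inside $\{0,1\}^2$.

For (c), simulate the procedure as follows. Answer the $j$-th read using rules 2 and 3 only, with the walk truncated at time $jL_0$. The $j$-th point read then depends only on the procedure's randomness and on $W_0,\dots,W_{(j-1)L_0}$.

Each of the at most $49$ lattice points within distance $3$ of that point can be visited at only one time. If this time exceeds $jL_0$, the conditional probability of a visit is a binomial point probability with at least $L_0$ trials, which is at most $L_0^{-1/2}$. So no such visit occurs for any $j$, except with probability $49q/\sqrt{L_0}=0.01$. When none occurs, all simulated answers are correct, and none is $\bot$. ∎

### A.3 Analysis of the Lower Bound

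*Proof of Theorem 1.* We use a random instance. If an active device is nearly stationary, its block of $\hat u$ identifies a string that is correlated with its data. Claims 10 and 11 show that such a correlation is incompatible with privacy.

**Notation.** Let $D$ be the largest power of two not exceeding $\min\{d_1/(C_0\ell^4),\,2048N^2\}$. Put

$$q=9D(Q+1),\qquad M=1200Nq^2,\qquad N_0=\min\Big\{N,\Big\lfloor\frac{\sqrt D}{30\varepsilon}\Big\rfloor\Big\},\qquad\alpha=\frac{N_0}N.$$

Take $J$ from Proposition 8. Then $J\le C\ell^2$, with $C$ independent of $C_0$. We can therefore fix the absolute constant $C_0$ so that the dimension in Proposition 5 is at most $d_1$. The hypothesis on $d_1$ gives $D\ge1024$, so $N_0\ge1$ and

$$\alpha^2\ge c\,\ell^{-4}\min\{1,d_1/(N\varepsilon)^2\}.\tag{6}$$

Call the elements of $\{1,\dots,M^2\}$ *tags*. By the usual packing bound, there are unit vectors $e_1,\dots,e_{M^2}\in\mathbb R^{d_H/2}$ at mutual distance at least $1/2$, with $d_H\le C\ell$.

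**The losses.** Draw the labeling of Claim 9. Independently, draw a uniformly random function $h$ from $\{\pm1\}^D$ to the tags. Define

$$H(y)=\frac12\Big(\sum_{w\text{ even}}[2\rho_w(y)-1]_0^1\,e_{h(w)},\ \ \sum_{w\text{ odd}}[2\rho_w(y)-1]_0^1\,e_{h(w)}\Big).$$

By Proposition 8(a), $\|H\|\le1$, and at most four strings contribute to $H(y)-H(y')$. Hence $H$ is $2^J$-Lipschitz. Let $\Phi$ be the function of Proposition 5.

The first $n'=\min\{n,\lfloor d_0/d_H\rfloor\}$ devices are *active*. Each receives its own block $u^{(i)}\in\mathbb R^{d_H}$ of $u$, and the loss

$$f_i(u,v,z)=\frac{\Phi(u^{(i)},\alpha v)-A\langle v_{1:D},z_{1:D}\rangle}{C_1J}.$$

Unused coordinates are ignored, and the other devices have zero loss. For a large absolute constant $C_1$, Assumption 1 holds for every labeling and every $h$. The gradient in $u$ does not depend on $z$.

**The data.** Independently for each active device, draw $\mu$ uniformly from $[-1,1]^D$. Given $\mu$, draw $\xi_1,\dots,\xi_{N_0}\in\{\pm1\}^D$ with mean $\mu$ and with all entries independent. The device's records are the vectors $\xi_j/\sqrt D$ and $N-N_0$ zero vectors. Let $\bar\xi$ be the average of the $\xi_j$ and put $\theta_i=\bar\xi/\sqrt D$. Then

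$$F_i(u,v)=\frac{\Phi_{\theta_i}(u^{(i)},\alpha v)}{C_1J},$$

so Assumption 2 holds. Let $G_i=\|(\nabla\Phi_{\theta_i})(\hat u^{(i)},\alpha\hat v_i)\|$. Since the blocks are disjoint,

$$\mathcal E(\hat u,\hat V)\ge\frac{\min\{1,m\alpha^2\}}{(C_1J)^2n^2}\sum_{i\le n'}G_i^2.\tag{7}$$

**Extracting a string.** Fix an active device $i$. By Proposition 5(c), answering a query at $v$ requires $H$ only on the $2^{-J}$-ball around $y=y(\alpha v)$. The weights move by at most $1/4$ on this ball, so only strings with $\rho_w(y)>0$ contribute to $H$ there. We can thus answer the query by reading at most $9D$ labels and the hash values of these at most two strings.

Run the algorithm in this way, and then make the same reads for its output $\hat v_i$. In total, at most $q$ labels and at most $q$ hash values are read.

Define $\operatorname{tag}(\hat u)$ by taking the longer half of $\hat u^{(i)}$, doubling it, and returning the index of the nearest codeword. Ties are broken by a fixed rule. If the strings read have distinct hash values and one of them, $w$, has $h(w)=\operatorname{tag}(\hat u)$, set $\hat w=w$. Otherwise set $\hat w=0$.

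**Stationarity implies correlation.** Call the run *good* if $G_i\le c/J^2$, no label read is $\bot$, and the strings read have distinct hash values. Consider a good run and put $y=y(\alpha\hat v_i)$. Proposition 5(b) gives

$$\|y-\theta_i\|\le0.01,\qquad\|\hat u^{(i)}-H(y)\|\le0.01.$$

By Proposition 8(c), one half of $H(y)$ has norm $1/2$. The longer half of $\hat u^{(i)}$ therefore has norm at least $0.49$. The matching half of $H(y)$ equals $\frac t2e_{h(w)}$ for some $t\in[0.96,1]$ and some $w$ with $\rho_w(y)>0$. The doubled half of $\hat u^{(i)}$ is within $0.06$ of $e_{h(w)}$, so $\hat w=w$.

Since $\|\sqrt D\,y-\bar\xi\|_1\le0.01D$, Proposition 8(b) gives

$$\langle\hat w,\bar\xi\rangle\ge\|\bar\xi\|_1-0.04D.$$

In every run, $\langle\hat w,\bar\xi\rangle\ge\|\bar\xi\|_1-2D$. Also $\mathbf E\|\bar\xi\|_1\ge\mathbf E\|\mu\|_1=D/2$. Together with Claim 11, these give

$$0.22D\ \ge\ \mathbf E\langle\hat w,\bar\xi\rangle\ \ge\ 0.46D-2D\,\mathbb P(\text{not good}).$$

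**Obtaining the final bound.** It follows that $\mathbb P(\text{not good})\ge0.12$. A label $\bot$ is read with probability at most $0.01$. A hash collision has probability at most $q^2/M^2\le0.01$. Hence $\mathbb P(G_i>c/J^2)\ge0.1$ for every active device, and (7) gives

$$\mathbf E\,\mathcal E(\hat u,\hat V)\ge\frac{c\,n'}{J^6n^2}\min\{1,m\alpha^2\}.$$

Now use (6), $J\le C\ell^2$ and $n'\ge c\min\{n,d_0\}/\ell$. The stated bound holds on average over the instance, and therefore for some fixed instance. ∎

**Claim 10 (Privacy of the Extracted String).** *For neighboring datasets $\mathcal S,\mathcal S'$ and every set $G\subseteq\{\pm1\}^D$,*

$$\mathbb P_{\mathcal S}(\hat w\in G)\le e^\varepsilon\,\mathbb P_{\mathcal S'}(\hat w\in G)+\delta',\qquad\delta'=\frac1{50N}.$$

*The probabilities are over the labeling, the hash and the algorithm.*

*Proof.* We define a second random hash $h^G$. Draw a list of $M$ independent uniform tags. For each $w\in G$, let $h^G(w)$ be the list entry at an independent uniform position. For each $w\notin G$, let $h^G(w)$ be an independent uniform tag.

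Run the algorithm on the losses built from $h^G$. Let $\mathcal L$ be the event that $\operatorname{tag}(\hat u)$ appears in the list. Given the labeling, the list and $h^G$, the losses are fixed and satisfy Assumption 1, and $\mathcal L$ depends only on $\hat u$. Applying (3) and averaging gives

$$\mathbb P_{\mathcal S}(\mathcal L)\le e^\varepsilon\,\mathbb P_{\mathcal S'}(\mathcal L)+\delta.\tag{8}$$

Now fix either dataset, and reveal positions and list entries only when they are read. Until a position repeats, each new string receives a fresh uniform tag. We can therefore couple this run with the run on the uniform hash $h$, so that they coincide unless a position repeats. Exclude three events:

- A position repeats. This has probability at most $q^2/M$.
- Two strings read in the uniform run have the same tag. This has probability at most $q^2/M^2$.
- An unrevealed list entry equals $\operatorname{tag}(\hat u)$. These entries remain uniform given the run, so this has probability at most $1/M$.

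Outside these events, $\mathcal L$ holds exactly when $\operatorname{tag}(\hat u)=h(w)$ for some $w\in G$ that was read. This is the event $\hat w\in G$. Thus $|\mathbb P(\mathcal L)-\mathbb P(\hat w\in G)|\le3q^2/M$ on both datasets. Substituting into (8) gives an additive term of at most $\delta+12q^2/M\le1/(50N)$. ∎

**Claim 11 (Fingerprinting).** $\mathbf E\langle\hat w,\bar\xi\rangle\le0.22D$.

*Proof.* Fix $j\le N_0$. Let $\hat w'$ come from a run in which $\xi_j$ is replaced by a copy that is independent given $\mu$. Put

$$Z=\langle\hat w,\xi_j-\mu\rangle,\qquad Z'=\langle\hat w',\xi_j-\mu\rangle.$$

Both are bounded by $2D$ in absolute value. Given $\mu$, the vector $\xi_j$ is independent of $\hat w'$. So $\mathbf EZ'=0$ and $\mathbf EZ'^2\le D$, and the positive and negative parts satisfy $\mathbf EZ'_+=\mathbf EZ'_-\le\sqrt D/2$.

Condition on $\mu$ and on both datasets. For $t>0$, the sets $\{w:\pm\langle w,\xi_j-\mu\rangle>t\}$ exclude $w=0$, so Claim 10 applies to them. Integrating over $t\in(0,2D]$ gives

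$$\mathbf EZ_+\le e^\varepsilon\,\mathbf EZ'_++2D\delta',\qquad\mathbf EZ_-\ge e^{-\varepsilon}\,\mathbf EZ'_--2D\delta'.$$

Hence $\mathbf EZ\le2\varepsilon\sqrt D+4D\delta'$.

Given the data, $\hat w$ is independent of $\mu$, and the posterior mean of $\mu$ is $N_0\bar\xi/(N_0+2)$. Averaging over $j$ yields

$$\mathbf E\langle\hat w,\bar\xi\rangle=\frac{N_0+2}2\,\mathbf E\langle\hat w,\bar\xi-\mu\rangle\le3N_0\varepsilon\sqrt D+6N_0D\delta'\le0.1D+0.12D.\qquad∎$$

### A.4 Analysis of the Algorithms

It suffices to treat $m=n$. Consider the replicated objective

$$\bar F=\frac1{nb}\sum_{i,r}F_i(u,v_{i,r})$$

with the squared norm $\|u\|^2+\frac1{nb}\sum_{i,r}\|v_{i,r}\|^2$. In this norm, $\bar F$ is $1$-smooth and has initial gap at most $1$. Its squared gradient norm is

$$\bar{\mathcal E}=\Big\|\frac1{nb}\sum_{i,r}\nabla_uF_i(u,v_{i,r})\Big\|^2+\frac1{nb}\sum_{i,r}\|\nabla_vF_i(u,v_{i,r})\|^2.$$

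An unbiased gradient step with step size $\gamma\le1$ and variance at most $s^2$ decreases $\bar F$ in expectation by at least $\frac\gamma2\bar{\mathcal E}-\frac{\gamma^2}2s^2$. Summing over $T$ steps shows that, at a uniformly random round,

$$\mathbf E\,\bar{\mathcal E}\le\frac2{\gamma T}+\gamma s^2.\tag{9}$$

*Proof of Theorem 2.* Let $\kappa=\nu^{3/2}\sqrt{d_0}/(nN\varepsilon)$ and choose

$$T=\min\{N,\lceil\kappa^{-2/3}\rceil\},\qquad b=\lfloor N/T\rfloor,\qquad\gamma=T^{-1/2},\qquad\sigma=\frac{4\nu^{3/2}\sqrt T}{nb\,\varepsilon}.$$

**Privacy.** Fix two neighboring datasets. The device holding the differing record makes at most $N$ draws. It draws that record $\nu$ or more times with probability at most $1/\nu!\le\delta/2$.

Condition on sampled indices for which this does not happen. Given the past shared iterates, all but at most $\nu$ replicas behave identically on the two datasets. Each averaged shared gradient thus has sensitivity at most $2\nu/(nb)$. Lemma 14 shows that the whole sequence of shared iterates is $(\varepsilon,\delta)$-private.

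**Convergence.** We may assume $\kappa\le1$, since $\mathcal E\le1$. As $b\ge N/(2T)$, we have $d_0\sigma^2\le64\kappa^2T^3\le512$. Applying (9) with $s^2=1+d_0\sigma^2$ gives

$$\mathbf E\,\bar{\mathcal E}\le\frac C{\sqrt T}\le C\big(N^{-1/2}+\kappa^{1/3}\big).$$

**Selecting replicas.** Let the devices select independently, with device $i$ choosing replica $r$ with probability $\pi_{i,r}$. Require that the vector

$$\sum_{i,r}\pi_{i,r}\big(\nabla_uF_i(\hat u,v_{i,r}),\ \|\nabla_vF_i(\hat u,v_{i,r})\|^2\big)\in\mathbb R^{d_0+1}$$

be the same as for $\pi_{i,r}=1/b$. If only $k$ devices have a non-deterministic choice, the bias-variance decomposition bounds the conditional expectation of $\mathcal E$ by $\bar{\mathcal E}+k/n^2$.

Uniform selection needs no coordination and gives $k\le n$. Alternatively, the admissible $\pi$ form a polytope defined by nonnegativity and $n+d_0+1$ equations. A vertex has at most $n+d_0+1$ nonzero entries, so $k\le d_0+1$. This is the Shapley–Folkman argument (Starr, 1969).

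The selection does not affect $\hat u$. The total number of queries is at most $nbT+nbN\le2nN^2$. ∎

*Proof of Proposition 3.* Use $b=1$, $\gamma=1$ and full gradients. At a given point, the vector $(n\nabla_uF,\nabla_vF_1,\dots,\nabla_vF_n)$ has sensitivity $2/N$. By Lemma 14, adding noise of standard deviation $4\sqrt{T\nu}/(N\varepsilon)$ to each of its coordinates makes all iterates private.

With $\kappa^2=\nu(d_0/n^2+d_1)/(N\varepsilon)^2$, inequality (9) gives error at most $2/T+16T\kappa^2$. Take $T=\lceil1/\kappa\rceil$, and use $\mathcal E\le1$ if $\kappa>1$. ∎

**Remark (A logarithmic loss is necessary).** Run full-gradient FedSim with $\gamma=1$ and noise on $u$ only. Given the shared iterates, the distance between the personal iterates on neighboring datasets satisfies $\Delta_{t+1}\le2\Delta_t+2/N$. The shared gradients thus have sensitivity at most $2^T/(nN)$.

For $N\ge2$ and $T=\lceil\frac12\log_2N\rceil$, Lemma 14 and (9) give error

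$$O\Big(\frac1{\log N}+\frac{d_0\nu\log N}{n^2N\varepsilon^2}\Big)$$

for every $d_1$. So the factor $\ell^{-17}$ in Theorem 1 cannot be replaced by a constant.

**Remark (A query limit is necessary).** For $\lambda\in(0,1]$, let

$$\phi(u)=\min_V\Big\{F(u,V)-F(0,0)+\frac\lambda2\Big(\|u\|^2+\frac1n\sum_i\|v_i\|^2\Big)\Big\}.$$

The minimizing $v_i$ and the minimizers of $\phi$ have norm at most $1/\lambda$. On that ball, $\phi$ has sensitivity $O(1/(\lambda nN))$. The exponential mechanism (McSherry and Talwar, 2007) on a $\lambda$-net of the ball, followed by exact minimization over $V$, has expected excess value

$$X=O\Big(\lambda^2+\frac{d_0\log(3/\lambda)}{\lambda nN\varepsilon}\Big).$$

By smoothness, the regularized objective has expected squared gradient norm $O(X)$. By Assumption 2, the regularizer has expected squared gradient norm $O(\lambda(1+X))$. Optimizing $\lambda$ gives error $\sqrt{d_0/(nN\varepsilon)}$ up to a logarithm, for every $d_1$.

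### A.5 Technical Lemmas

**Lemma 12 (Local Regularization).** *Let $\varphi$ be bounded and $\Lambda$-Lipschitz on a Euclidean space. For $r>0$, put $\tau=r/(3\Lambda)$ and*

$$p(x)=\sup_a\inf_b\Big\{\varphi(x+a+b)+\frac{\|b\|^2}{2\tau}-\frac{\|a\|^2}\tau\Big\}.$$

*Then $p$ is $(2/\tau)$-smooth. The value $p(x)$ depends only on the restriction of $\varphi(x+\cdot)$ to $r\mathbb B$, is monotone in this restriction, and commutes with adding constants. In particular, $p$ is $\Lambda$-Lipschitz, $\inf\varphi\le p\le\sup\varphi$, and $|p-\varphi|\le\Lambda r$.*

*Proof.* The smoothness is the theorem of Lasry and Lions (1986). By the Lipschitz bound, the infimum may be restricted to $\|b\|\le2\Lambda\tau$ and the supremum to $\|a\|\le\Lambda\tau$. The other assertions follow from the restricted formula. ∎

**Lemma 13 (Gaussian Matrices; Davidson and Szarek, 2001).** *Let $G$ be a $k\times D$ matrix with independent standard Gaussian entries. With probability at least $1-2e^{-t^2/2}$, every unit vector $x$ satisfies*

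$$\sqrt k-\sqrt D-t\le\|Gx\|\le\sqrt k+\sqrt D+t.$$

**Lemma 14 (Gaussian Composition).** *Fix two datasets. Suppose $T$ vectors are released adaptively, and that, given the earlier releases, each differs between the datasets by at most $\Delta$ in norm. If each receives independent $\mathcal N(0,\sigma^2I)$ noise with $\sigma=2\Delta\sqrt{T\nu}/\varepsilon$, then the two transcripts are $(\varepsilon,\delta/2)$-indistinguishable.*

*Proof.* By Bun and Steinke (2016), the transcripts satisfy $\rho$-concentrated privacy with $\rho=T\Delta^2/(2\sigma^2)=\varepsilon^2/(8\nu)$. This implies $(\rho+2\sqrt{\rho\log(2/\delta)},\,\delta/2)$-indistinguishability, and the first parameter is at most $\varepsilon$. ∎
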